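# The free energy of transfer learning at any depth: linear networks at every load, smooth odd networks at small load

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ingrosso, Pacelli, Rotondo and Gerace derived by the replica method the free energy of a one-hidden-layer Bayesian network coupled to a pre-trained source, with sample size proportional to width. They conjectured a multi-layer formula for linear networks. We prove a finite-dimensional min–max formula for this free energy at every fixed depth, positive temperature and finite coupling. For linear networks it holds at every sample-to-width ratio, for arbitrary data of bounded mean square. For smooth odd activations it holds for independent, symmetric, concentrated, high-dimensional inputs and bounded labels, when the ratio times the squared label bound is below a constant. With one hidden layer it confirms the replica prediction under these assumptions. The conjectured deep linear formula is false at every depth of two or more. At small ratio we also obtain the contribution of each layer to the free-energy gain from transfer.

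## 1 Introduction

In transfer learning (TL), a network trained on a *source* task supplies the starting point for learning a *target* task. In practice one chooses how many layers to transfer and how far each may move. This raises two questions: (i) *which order parameters describe transfer through several layers?* (ii) *how much does each layer contribute?*

A natural setting is the proportional limit, in which the sample size $P$ and the width $N$ diverge at a fixed load $\alpha=P/N$. Ingrosso, Pacelli, Rotondo and Gerace [1] formulated TL in this limit as a Franz–Parisi problem [2], with the source posterior as quenched disorder. Their one-hidden-layer formula rests on the replica trick, replica symmetry and a Gaussian approximation. They also sketched a multi-layer action and conjectured that it is exact for linear networks. Related theories treat continual learning [3], infinite width [4] and gradient flow in linear networks [5].

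More is known for a single task. Kernel renormalization [6] is rigorous for linear networks [7, 8]. For nonlinear networks it is an ansatz [9, 10], which is observed to fail at large load as hidden units condense [11]. The reduction of a deep network to a noisy linear one, conjectured in [12], was proved in [13] for labels generated by a matching teacher. Networks with frozen random hidden layers are treated in [14–17]. These results do not cover a trainable network whose prior is centred on a sample from another posterior.

Here we compute that quenched free energy rigorously. We treat linear networks at every load (Theorem 1), and smooth odd networks on concentrated random inputs at small load (Theorem 2). No teacher model is assumed. The order parameters of consecutive layers turn out to be coupled. This gives a layer-by-layer formula for the gain at small load (Corollary 3) and refutes the deep conjecture of [1] (Proposition 4). All proofs are in the Appendix.

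## 2 Franz–Parisi formulation at arbitrary depth

Both networks have $L$ hidden layers:
$$h_1=\frac{W_1x}{\sqrt{N_0}},\qquad h_{l+1}=\frac{W_{l+1}\sigma_l(h_l)}{\sqrt{N_l}},\qquad \phi(x)=\frac{v\cdot\sigma_L(h_L)}{\sqrt{N_L}} .$$
The index $\star\in\{s,t\}$ labels source and target. Task $\star$ has $P_\star$ samples $(X_\star,y_\star)$, square loss, and temperature $T_\star=1/\beta_\star$.

In [1], layer $l$ has a Gaussian prior of precision $\lambda_{\star,l}$, and the target pays a penalty $\frac{\gamma_l}{2}\|W^t_l-W^s_l\|_F^2$. The readouts are uncoupled. Complete the square, and absorb all scales into the activations, labels and temperatures. The model then takes the form
$$W_l^t=\rho_lW^s_l+\sqrt{1-\rho_l^2}\;\Xi_l,\qquad \rho_l^2=\frac{\gamma_l^2}{\gamma_l^2+\lambda_{s,l}(\lambda_{t,l}+\gamma_l)}<1 .$$
Here $W^s_l,\Xi_l,v^s,v^t$ have standard Gaussian priors, and $\mathbb E\,\sigma^\star_l(g)^2=1$ for $g\sim\mathcal N(0,1)$. With $\mathbb E_s$ the average over the source posterior, set
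$$Z_t=\mathbb E_{\Xi,v^t}\,e^{-\frac{\beta_t}2|y_t-\phi^t(X_t)|^2},\qquad f=\frac1N\,\mathbb E_s\log Z_t .$$
This is the free energy of [1] minus its value without target data.

We let $N\to\infty$ with $N\le N_l\le MN$ for $1\le l\le L$ and $P=P_s+P_t\le MN$. The parameters $L,M,\beta_\star,\rho_l$ and the activations are fixed.

### 2.1 Free energy in the proportional limit

**Constants.** Let $k^\star_l=\mathbb E(\sigma^\star_l)'(g)$ and $\nu_l^\star=1-(k_l^\star)^2$. Put $c_0=1$ and $c_l=\mathbb E\,\sigma^t_l(g)\sigma^t_l(g')$, where $g,g'$ are standard Gaussians with correlation $\rho_l^2c_{l-1}$. By the Hermite expansion, $\omega_l=c_l-(k^t_l)^2\rho_l^2c_{l-1}$ lies in $[0,\nu_l^t]$. With $\pi^\star_l=\prod_{j>l}k_j^\star$, define
$$a_l^\star=(\pi_l^\star)^2\nu^\star_l,\quad b_l=(\pi^t_l)^2\omega_l,\quad A_\star=\frac{\pi_0^\star X_\star}{\sqrt{N_0}},\quad K_\star=A_\star A_\star^T,\quad K_{st}=A_sA_t^T .$$
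For linear networks, $\pi_l^\star=1$ and $a^\star_l=b_l=0$.

**Order parameters.** Each hidden layer carries a source norm $s_l$, a target norm $r_l$, a target–target overlap $q_l$ and a source–target overlap $m_l$. Scalars added to matrices stand for multiples of the identity. The renormalized kernels are
$$\Sigma_s=T_s+s_1K_s+\sum_la^s_ls_l,\qquad \mathcal K_{st}=\rho_1m_1\sqrt{s_1}\,K_{st},$$
$$\mathcal K_{tt}=\rho_1^2q_1K_t+\sum_lb_lq_l,\qquad \Sigma_t=T_t+r_1K_t+\sum_la_l^tr_l-\mathcal K_{tt}.$$
Set $\rho_{L+1}=0$, and set all order parameters of index $L+1$ to one. Write $\iota(x)=x-1-\log x$ and
$$D_l=r_l-q_l,\quad p_l=q_l-m_l^2,\quad \Delta_l=r_{l+1}-\rho_{l+1}^2q_{l+1},\quad \bar m_l=\rho_{l+1}m_{l+1}\sqrt{s_l/s_{l+1}} .$$

**Actions.** The source action is
$$S_s=\sum_lN_l\,\iota(s_l/s_{l+1})+\log\det\beta_s\Sigma_s+y_s^T\Sigma_s^{-1}y_s .$$
The transfer action is $S=\sum_lN_lI_l+\mathcal H$, where
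$$I_l=\iota\Big(\frac{D_l}{\Delta_l}\Big)+\Big(\frac{D_l}{\Delta_l}-1\Big)\Big(\frac{p_l}{D_l}-\frac{\rho_{l+1}^2p_{l+1}}{\Delta_l}\Big)+\frac{(m_l-\bar m_l)^2}{\Delta_l},$$
$$\mathcal H=\log\det\beta_t\Sigma_t+\operatorname{Tr}\Sigma_t^{-1}\big(\mathcal K_{tt}-\mathcal K_{st}^T\Sigma_s^{-1}\mathcal K_{st}\big)+\big|\Sigma_t^{-1/2}(y_t-\mathcal K_{st}^T\Sigma_s^{-1}y_s)\big|^2 .$$
Finally,
$$\mathcal S(s)=\inf_{r,m:\ r_l>m_l^2}\ \ \max_{q:\ m_l^2\le q_l<r_l}S. \tag{1}$$

**Theorem 1 (linear networks).** *Let all activations be the identity. Let $N_0$ and the data be arbitrary, subject to $\operatorname{Tr}K_\star+|y_\star|^2\le MN$. Put $u_L=v^s$, $u_{l-1}=(W^s_l)^Tu_l/\sqrt{N_l}$ and $s_l=|u_l|^2/N_l$. Under the source posterior, $(\log s_l)_{l=1}^L$ has density proportional to $e^{-S_s/2}$, and*
$$\frac1N\,\mathbb E_s\Big|\log Z_t+\tfrac12\mathcal S(s)\Big|\to0 .$$

For nonlinear networks we make three assumptions.

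* **(A1)** The activations are odd and $C^2$, with $|\sigma'|,|\sigma''|\le M$.
* **(A2)** The $P$ pairs $(x_\mu,y_\mu)$ are independent. Each $x_\mu$ is an odd $M$-Lipschitz function of a standard Gaussian vector, with $\mathbb E|x_\mu|^2=N_0$. Also $P\le MN_0$ and $N=O(N_0)$.
* **(A3)** $|y_\mu|\le Y$ for a constant $Y$. The dependence of $y_\mu$ on $x_\mu$ is arbitrary.

The two tasks may have different input distributions.

**Theorem 2 (nonlinear networks).** *There is $\epsilon_0=\epsilon_0(L,M,\beta_s,\beta_t)>0$ such that the following holds under (A1)–(A3) when $Y^2P\le\epsilon_0N$. With probability tending to one, $S_s$ has a unique minimizer $s^*$, and*
$$\frac1N\,\mathbb E_s\Big|\log Z_t+\tfrac12\mathcal S(s^*)\Big|\to0\quad\text{in probability over the data.}$$

For $L=1$, put $(Q_s,Q_t,Q_{tt},Q_{st})=(s_1,r_1,q_1,m_1\sqrt{s_1})$. Then $\mathcal H$ is the term $\Psi_S+\Psi_{\mathcal L}$ of [1], and $-I_1$ is their $\Psi_T$ with the conjugate parameters eliminated. Their kernels appear here in linear-plus-identity form. Under (A1)–(A2) this changes them by $o(1)$ in operator norm (see [18] and C.4). The theorems therefore prove the prediction of [1] in these regimes, and (1) specifies which saddle point to take.

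## 3 TL across layers

### 3.1 The contribution of each layer

Let $\mathbf a_\star=(T_\star+K_\star+\sum_la_l^\star)^{-1}y_\star$, and define
$$\mathcal A=\mathbf a_s^TK_{st}\mathbf a_t,\quad \mathcal B_0=\mathbf a_t^TK_t\mathbf a_t,\quad \mathcal B_l=\rho_l^2\mathcal B_{l-1}+b_l|\mathbf a_t|^2,\quad \Pi_l=\prod_{j\le l}\rho_j^2 .$$
Let $f_0$ be the value of $f$ when all $\rho_l=0$, with the same normalized activations.

**Corollary 3.** *In the setting of either theorem, suppose that $|y_s|^2+|y_t|^2\le MP$ and that $\alpha=P/N$ is below a small constant. Then*
$$f-f_0=\frac1{2N}\sum_{l=1}^L\frac{\Pi_l\mathcal A^2-\frac12\mathcal B_l^2}{N_l}+O(\alpha^3)+o(1). \tag{2}$$

The leading term is $O(\alpha^2)$. For linear networks $\mathcal B_l=\Pi_l\mathcal B_0$. If $\mathcal B_0>0$, layer $l$ then contributes positively exactly when $0<\Pi_l<2\mathcal A^2/\mathcal B_0^2$. If $\mathcal A^2<\mathcal B_0^2$, every term is largest at the same value $\Pi_l=\mathcal A^2/\mathcal B_0^2$. One approaches this optimum by fine-tuning the first layer and coupling the others tightly.

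### 3.2 Nested versus independent order parameters

Let $\mathcal Q_l$ be the replica-symmetric $(n+1)\times(n+1)$ matrix whose source, source–target, diagonal target and off-diagonal target entries are $s_l,\ m_l\sqrt{s_l},\ r_l,\ q_l$. Let $\Omega_l$ have entries $1,\rho_l,1,\rho_l^2$. Put
$$\mathcal I(\mathcal Q|V)=\operatorname{Tr}(V^{-1}\mathcal Q-1)-\log\det V^{-1}\mathcal Q .$$
Taking Schur complements of the source entry shows that $I_l$ is the coefficient of $n$ in $\mathcal I(\mathcal Q_l\,|\,\Omega_{l+1}\circ\mathcal Q_{l+1})$, where $\circ$ is the entrywise product. Each layer thus fluctuates around a matrix set by the layer above.

The action in Appendix D of [1] is different. With its conjugate parameters eliminated, it has the independent terms $N_l\,\mathcal I(\mathcal Q_l|\Omega_{l+1})$. For linear networks its data term is $\mathcal H$ evaluated at $\mathcal Q_1\circ\dots\circ\mathcal Q_L$. Call its coefficient of $n$ $S^{\rm conj}$.

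**Proposition 4.** *Consider linear networks with $L\ge2$, $N_l=N$ and $\rho_l=\rho\in(0,1)$ for $1\le l\le L$. For every sufficiently small $\alpha>0$ there are data with $P/N\to\alpha$, and a constant $c>0$, with the following property. For large $N$, every replica-symmetric stationary point of $S^{\rm conj}$ with $0\le q_l<r_l$ satisfies $-S^{\rm conj}/2N\le f-c$.*

## 4 Discussion and Conclusions

The transfer free energy of a deep linear network is given by a replica-symmetric formula at every load, with $4L$ nested order parameters. The same structure governs smooth odd networks at small load, where the nonlinear part of each layer acts as a noise that is partly frozen by the source.

The constant $\epsilon_0$ is not optimized and depends on the temperatures. Some restriction on the load is to be expected from the condensation reported in [11]. Transfer in the condensed phase remains open. Our results concern the free energy, and we have not proved the formula of [1] for the test loss.

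# Appendix

## A Setting and notation

We abbreviate "with probability tending to one" to w.h.p. A sequence of events is *rare* if its probability is at most $e^{-cN}$ for some $c>0$ and all large $N$.

We use Gaussian concentration and isoperimetry, the Poincaré and Hanson–Wright inequalities, and net bounds on operator norms. We also use two cited results.

* **Gordon [19].** Let $X_{ij},X'_{ij}$ be centred Gaussian arrays with $\mathbb EX_{ij}X_{i'j'}\ge\mathbb EX'_{ij}X'_{i'j'}$, with equality when $i=i'$. For any constants $c_{ij}$, the variable $\min_i\max_j(X_{ij}-c_{ij})$ stochastically dominates $\min_i\max_j(X'_{ij}-c_{ij})$.
* **Chatterjee [20, Theorem 2.2].** Let $F$ be a $C^2$ function of a standard Gaussian vector, with finite fourth moment. Its total variation distance from the Gaussian of equal mean and variance is at most $2\sqrt5\,(\mathbb E|\nabla F|^4\,\mathbb E\|\nabla^2F\|^4)^{1/4}/\operatorname{Var}F$.

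### A.1 Linearized neurons

To *linearize* a neuron of layer $l$, replace its activity on each sample by
$$k^s_lh+\sqrt{\nu^s_l}\,\eta^s\quad\text{(source)},\qquad k_l^th+\sqrt{\omega_l}\,\eta^{\rm sh}+\sqrt{\nu^t_l-\omega_l}\,\eta^{\rm th}\quad\text{(target)}.$$
The $\eta$'s are independent standard Gaussians for each neuron and sample. This is the linear-plus-noise replacement of [12, 13, 15–17], with the target noise split into a shared and a thermal part.

The *outer* variables are $W^s,\eta^s,\eta^{\rm sh}$. The *inner* variables $\Xi,\eta^{\rm th}$ are integrated in $Z_t$, and $\mathbb E'$ is their prior average. A linear network is its own linearization.

### A.2 Integrating readout weights

For either task, let $\Phi_l$ be the $P_\star\times N_l$ matrix of activities divided by $\sqrt{N_l}$. Put $\Phi_0=X/\sqrt{N_0}$ and $\Phi=\Phi_L$. Integrating the readout gives the weight $e^{-J-F}$, where
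$$J=\tfrac12\log\det(1+\beta\Phi\Phi^T),\qquad F=\tfrac12y^T(T+\Phi\Phi^T)^{-1}y\le\tfrac\beta2|y|^2 .$$

Suppose that $\|\Phi_0\|_F^2+|y|^2=O(N)$. The norm of a row of $\Phi_l$ is at most $M\chi$ times the norm of that row of $\Phi_{l-1}$, plus $\chi'$. Here $\chi,\chi'$ are norms of $\mathcal N(0,1/N_l)$ vectors in $\mathbb R^{N_l}$, independent of the lower layers. Hence $\|\Phi\|_F^2/N$ is bounded in $L^N$ under the prior. Also
$$J\le \tfrac{MN}2\log\big(1+\beta\|\Phi\|^2_F/MN\big).$$
Jensen's inequality now gives two facts.

* The source posterior has density at most $e^{CN}$ with respect to the prior.
* We have $0\le-\log Z_t\le CN\log(2+\mathbb E'\|\Phi^t\|_F^2/N)$.

By the first fact and Hölder's inequality, the argument of this logarithm has bounded posterior mean. Thus $N^{-1}\log Z_t$ is uniformly integrable, and it suffices to prove both theorems in $\mathbb E_s$-probability. The function $\mathcal S/N$ is bounded, by B.4.

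## B Transfer learning in linearized networks

In this section every neuron is linearized, and the data are deterministic with $\|\Phi_0\|_F^2+|y|^2=O(N)$. After projecting on the span of the inputs, we may assume that $A_\star$ has at most $P$ columns.

**Proposition B.** *Under the source posterior conditioned on $u=(u_1,\dots,u_L)$, we have $\log Z_t=-\frac12\mathcal S(s)+o(N)$ in probability, uniformly for $s$ in compact subsets of $(0,\infty)^L$.*

We reduce $Z_t$ to a spherical model and impose its constraints by Lagrange multipliers, as in [21]. Non-convex spherical models with Gaussian Hamiltonians are treated in [22], but our Hamiltonian is quadratic in the disorder. The main point, in B.4, is that the required multipliers always give a convergent Gaussian integral.

### B.1 Source and target weights

Define $u_l$ as in Theorem 1. The source output is $A_su_0$ plus a noise that, given $u$, is white with variance $\sum_la^s_ls_l$. Under the prior, the ratios $s_l/s_{l+1}$ are independent $\chi^2_{N_l}/N_l$ variables, and $\zeta=u_0/\sqrt{s_1}$ is standard Gaussian. Integrating $\zeta$ and the noise gives the density $e^{-S_s/2}$ for $\log s$. It also shows that, under the posterior,
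$$\zeta\,|\,u\sim\mathcal N\big(\sqrt{s_1}A_s^T\Sigma_s^{-1}y_s,\ 1-s_1A_s^T\Sigma_s^{-1}A_s\big).$$
The density bound of A.2 makes $\log s$ tight. Proposition B therefore implies Theorem 1.

In the variables $\log s$, the first term of $S_s$ is coercive and has Hessian $\succeq cN$ on compact sets. The second term is convex, being a sum of log-sum-exp functions. The third has Hessian $O(|y_s|^2)$. So if $|y_s|^2/N$ is small, $S_s/N$ is strongly convex on a fixed box containing $\{S_s\le S_s(1)+N\}$. In that case the minimizer $s^*$ is unique, and $\{|s-s^*|>\delta\}$ is rare for each $\delta>0$.

Now let $e_l=u_l/|u_l|$, and view $\eta^{\rm sh}_l$ as a $P_t\times N_l$ matrix. Let $G_l$ and $G_l'$ be the restrictions of $(W^s_l)^T/\sqrt{N_l}$ and $\eta_l^{\rm sh}/\sqrt{N_l}$ to $e_l^\perp$. The source likelihood does not involve them, so they keep independent $\mathcal N(0,1/N_l)$ entries.

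Define the target vectors $z_L=v^t$ and $z_{l-1}=(W_l^t)^Tz_l/\sqrt{N_l}$. For $l\ge1$ write
$$z_l=\sqrt{N_l}\,m_le_l+x_l,\quad x_l\perp e_l,\qquad R_l=|x_l|^2/N_l,\qquad r_l=R_l+m_l^2 .$$
Put $\kappa_l=(1-\rho^2_{l+1})r_{l+1}$ for $l\ge0$. Integrating the inner variables gives the exact formula
$$Z_t=\int dz_1\cdots dz_L\ w_0w_1\cdots w_L .$$
For $l\ge1$, the factor $w_l$ is the $\mathcal N(0,\kappa_l)$ density on $\mathbb R^{N_l}$, evaluated at
$$\sqrt{N_l}(m_l-\bar m_l)e_l+x_l-\rho_{l+1}G_{l+1}x_{l+1}.$$
The data factor is
$$w_0=\det(\beta_t\Gamma)^{-1/2}\exp\Big(-\tfrac12\Big|\Gamma^{-1/2}\Big(\hat y-\rho_1A_tG_1x_1-\sum_l\sqrt{b_l}\,G_l'x_l\Big)\Big|^2\Big)\le1,$$
where the signs of the $\pi_l^t$ have been absorbed into the noise, and
$$\Gamma=T_t+\kappa_0K_t+\sum_l(a^t_l-b_l)r_l,\qquad \hat y=y_t-\rho_1m_1A_t\zeta-\sum_l\sqrt{b_l}\,m_l\,\eta_l^{\rm sh}e_l .$$
We have $\|A_t^T\Gamma^{-1}A_t\|\le1/\kappa_0$ and $\mathbb E|\zeta|^2=O(N)$. For this reason no bound on $\|K_t\|$ is needed below.

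### B.2 Integrating one layer

**Lemma B1.** *Let $G$ have $n$ columns, $O(n)$ rows and independent $\mathcal N(0,1/n)$ entries. Let $U(\xi)=\xi^TB\xi-2\mathbf b^T\xi$, with $B$ symmetric, $\|B\|=O(1)$ and $|\mathbf b|^2=O(n)$. Fix $\vartheta\in\mathbb R$ and $D>0$, and put*
$$\psi(d)=\vartheta d-1-\log d+\tfrac1n\log\det(1+dB).$$
*Suppose that $1+DB\succeq c$, $\psi'(D)\to0$ and $\psi''(D)\ge c$ for some $c>0$. Then w.h.p. $\vartheta+G^TBG\succ0$ and*
$$-2\log\int\frac{dx}{(2\pi)^{n/2}}\,e^{-\frac\vartheta2|x|^2-\frac12U(Gx)}=n\psi(D)-\mathbf b^T(B+1/D)^{-1}\mathbf b+o(n).$$

The proof combines a Gaussian comparison bound on the spectral edge (compare [24]) with the classical resolvent argument [23].

*Proof.* We may assume $B=\operatorname{diag}(B_i)$. Put
$$k(d)=\vartheta-\psi'(d)=\frac1d-\frac1n\sum_i\frac{B_i}{1+dB_i}.$$
The function $d^2k'(d)=-1+\frac1n\sum_i\big(\frac{dB_i}{1+dB_i}\big)^2$ is nondecreasing. So for some fixed $D'>D$, the matrix $1+D'B$ is uniformly positive and $k'\le-c'<0$ on $(0,D']$. In particular $k(D')\le\vartheta-c''$ with $c''>0$.

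*Positivity.* Let $g,h$ be vectors and $\gamma$ a scalar, all with independent $\mathcal N(0,1/n)$ entries. Let $\mathcal C$ be a closed set. Apply Gordon's theorem to
$$w^T(Gx-\xi)+\gamma\qquad\text{and}\qquad w^T(g-\xi)+h^Tx,$$
minimizing over $|x|=1$, $\xi\in\mathcal C$ and maximizing over $|w|=1$. The covariances differ by $(1-w\cdot w')(1-x\cdot x')\ge0$. After discretization and exhaustion of $\mathcal C$ by compact sets, we get
$$\mathbb P(Gx\in\mathcal C\text{ for some unit }x)\le2\,\mathbb P(\operatorname{dist}(g,\mathcal C)\le|h|).$$
If $|\xi-g|\le|h|$, then
$$\xi^TB\xi\ge\min_{\xi'}\Big(\xi'^TB\xi'+\frac{|\xi'-g|^2-|h|^2}{D'}\Big)=g^TB(1+D'B)^{-1}g-\frac{|h|^2}{D'} .$$
The right side concentrates exponentially at $-k(D')$. Take $\mathcal C=\{\xi^TB\xi\le-\vartheta+c''/2\}$. Then $\vartheta+G^TBG\succeq c''/2$ outside an event of exponentially small probability. By a union bound, the same holds whenever one or two of the $B_i$ are set to zero.

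*Resolvent.* For $z\ge\vartheta$ let $\mathsf R=(z+G^TBG)^{-1}$, $d(z)=\frac1n\operatorname{Tr}\mathsf R$ and $\mathsf P=G\mathsf RG^T$. Let $\mathsf P^0$ be defined like $\mathsf P$, but with $B_i=B_j=0$. On the block $\{i,j\}$, the resolvent identity gives $\mathsf P(1+B\mathsf P^0)=\mathsf P^0$. On the same block, Hanson–Wright gives $\mathsf P^0=d(z)+o(1)$.

Since $\mathsf P$ is bounded and positive semidefinite, it follows that $1+B_id(z)$ is bounded below by a positive constant, and
$$\mathsf P_{ij}=\frac{\delta_{ij}\,d(z)}{1+B_id(z)}+o(1).$$
This holds uniformly in $i,j$. By a grid argument it is also uniform for $z$ in bounded intervals.

The trace of $\mathsf R(z+G^TBG)=1$ now gives $k(d(z))=z+o(1)$. The function $d(z)$ is continuous, is small for large $z$, and cannot equal $D'$. Therefore $d(z)=k^{-1}(z)+o(1)$, with the inverse taken on $(0,D']$. In particular $d(\vartheta)\to D$.

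*Determinant.* Compare $\frac1n\log\det(z+G^TBG)$ with $zd-1-\log d+\frac1n\log\det(1+dB)$ at $d=k^{-1}(z)$. Their $z$-derivatives are $d(z)$ and $k^{-1}(z)$, and both equal $\log z+O(1/z)$ at infinity. At $z=\vartheta$ this gives the term $\psi(D)$.

*Linear term.* Flipping the signs of the rows of $G$ leaves $\mathsf R$ unchanged. Over these signs, $\sum_{i\ne j}\mathbf b_i\mathbf b_j\mathsf P_{ij}$ has mean zero and variance at most $2|\mathbf b|^4\max_{i\ne j}\mathsf P_{ij}^2=o(n^2)$. Hence $\mathbf b^T\mathsf P\mathbf b=\mathbf b^T(B+1/D)^{-1}\mathbf b+o(n)$. ∎

### B.3 Recursion over layers

Fix $(R,m)$ with $R_l>0$. *Freeze* the parameters $r,m$ in all factors $w_l$ at these values, while the $x_l$ remain free. In terms of $D\in(0,\infty)^L$,
$$\Delta_l=\kappa_l+\rho_{l+1}^2D_{l+1},\qquad\Sigma_t=\Gamma+\rho_1^2D_1K_t+\sum_lb_lD_l .$$

Fix $\epsilon>0$ and multiply $w_0$ by $\exp(\sqrt{\epsilon N}\sum_lg_l\cdot x_l)$, where the $g_l$ are new $\mathcal N(0,1/N_l)$ vectors. Let $\mathbf G_l$ be the stack of $G_l$, $G_l'$ and $g_l^T$. For $0\le j\le L$ put
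$$\mathsf V_j=\lim\frac1N\Big[\log\det\beta_t\Sigma_t+\sum_{l\le j}N_l\,\iota(D_l/\Delta_l)\Big],$$
$$\mathsf E_j=\lim\frac1N\Big[\mathbb E\,\hat y^T\Sigma_t^{-1}\hat y+\sum_{l\le j}N_l\frac{(m_l-\bar m_l)^2}{\Delta_l}\Big]-\epsilon\sum_{l\le L}D_l .$$
The bracketed functions and all their derivatives in $(D,R,m,s)$ are locally $O(N)$. It suffices to prove Proposition B along a subsequence of any given sequence. So we may assume that $s$ and $N_l/N$ converge, and that these limits exist locally uniformly with all derivatives.

Multiply $\hat y$, the differences $m_l-\bar m_l$ and the added field by a parameter $\theta\in\{0,1\}$. For $\lambda\in\mathbb R^L$ define
$$\mathcal Z_j=\mathbb E_\xi\int dx_1\cdots dx_j\ w_0\prod_{1\le l\le j}w_l\,e^{-N\lambda_l|x_l|^2/2N_l}.$$
Here, for each $l>j$, the vector $\mathbf G_lx_l$ is replaced by an independent $\xi_l\sim\mathcal N(0,D_l)$.

**Lemma B2.** *Suppose that $\mathsf V_j+\sum_{l\le j}\lambda_lD_l$, as a function of $D_1,\dots,D_j$, has zero gradient and positive definite Hessian at $D$. Then $\mathcal Z_j<\infty$ w.h.p., and in probability*
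$$-\frac2N\log\mathcal Z_j\to\mathsf V_j+\sum_{l\le j}\lambda_lD_l+\theta\,\mathsf E_j .$$

*Proof.* For $j=0$ this is a Gaussian integral. The form $\hat y^T\Sigma_t^{-1}\hat y$ concentrates, because $\Sigma_t^{-1/2}\hat y$ is Gaussian with bounded covariance and second moment $O(N)$.

Let $j\ge1$. Averaging the first block of $\xi_{j+1}$ in $w_j$ changes its variance to $\Delta_j$. Hence
$$\mathcal Z_j=(2\pi\Delta_j)^{-N_j/2}\,e^{-\theta N_j(m_j-\bar m_j)^2/2\Delta_j}\int dx\;e^{-\frac\vartheta2|x|^2-\frac12U(\mathbf G_jx)},\qquad\vartheta=\frac1{\Delta_j}+\frac{N\lambda_j}{N_j}.$$
Here $e^{-U/2}$ collects all the other integrals. It is independent of $\mathbf G_j$, and its average over $\mathcal N(0,d)$ is $\mathcal Z_{j-1}$ at $D_j=d$.

The difference $\mathsf V_j-\mathsf V_{j-1}$ does not involve $D_1,\dots,D_{j-1}$. By the implicit function theorem, the induction hypothesis therefore applies for all $d$ near $D_j$, along a smooth branch $D_{<j}(d)$.

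In particular $\mathcal Z_{j-1}$ is w.h.p. finite at some fixed $d>D_j$. So $U=\xi^TB\xi-2\mathbf b^T\xi+\text{const}$ with $1+D_jB\succeq c$. The matrix $B$ is also bounded above, being a Schur complement in a bounded quadratic form. We have
$$-2\log\mathcal Z_{j-1}=\text{const}+\log\det(1+dB)-\mathbf b^T(B+1/d)^{-1}\mathbf b .$$

The matrix $B$ does not depend on $\theta$, and $\mathbf b=0$ when $\theta=0$. The hypothesis at $\theta=0$ thus shows that, up to an additive constant, $(N_j/N)\psi(d)$ converges to $\mathsf V_j+\sum_{l\le j}\lambda_lD_l$ along the branch. The first two derivatives also converge, since $\psi'''$ is bounded near $D_j$. At $d=D_j$ the limiting first derivative is zero. The limiting second derivative is a Schur complement of the Hessian, so it is positive.

The hypothesis at $\theta=1$ shows that the increments of $\mathbf b^T(B+1/d)^{-1}\mathbf b$ are $O(N)$. Its derivative is $|(1+dB)^{-1}\mathbf b|^2$, so $|\mathbf b|^2=O(N)$.

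Lemma B1 now applies conditionally on $U$, with $n=N_j-1$ and the factor $\sqrt{n/N_j}$ absorbed into $U$. It gives the claim for $j$. ∎

### B.4 Saddle-point equations

Write $\mathsf V=\mathsf V_L$ and $\mathsf E=\mathsf E_L$, and note that $p=R-D$. The vector $\hat y$ has mean $y_t-\mathcal K_{st}^T\Sigma_s^{-1}y_s$ and covariance
$$\rho_1^2m_1^2K_t+\sum_lb_lm_l^2-\mathcal K_{st}^T\Sigma_s^{-1}\mathcal K_{st}.$$
It follows that $\mathcal H\ge0$. Differentiating $\mathsf V$ also gives
$$\mathsf S(D):=\mathsf V+p\cdot\nabla\mathsf V+\mathsf E=\lim S/N-\epsilon\sum_lD_l .$$
On $0<D\le R$, the only unbounded terms of $S$ are $-N_l(\log D_l+R_l/D_l)$, which tend to $-\infty$ as $D_l\to0$. So $\mathsf S$ has a maximizer $D^*$. It is bounded away from zero, locally uniformly in $(R,m,s)$.

*The maximizer is stable.* The Hessian $\mathsf H=\nabla^2\mathsf V$ has nonpositive off-diagonal entries. Indeed,
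$$\partial_l\partial_{l+1}\,\iota(D_l/\Delta_l)=-\frac{\rho_{l+1}^2}{\Delta_l^2},\qquad\partial_l\partial_j\log\det\Sigma_t=-\operatorname{Tr}\big(\Sigma_t^{-1}\partial_l\Sigma_t\,\Sigma_t^{-1}\partial_j\Sigma_t\big)\le0 .$$
We also have $\nabla\mathsf S=\mathsf Hp+\nabla\mathsf E$ and $\partial_l\mathsf E\le-\epsilon$.

At $D^*$ we have $\partial_l\mathsf S\ge0$, so $(\mathsf Hp)_l\ge\epsilon$ for every $l$. If some $p_l$ vanished, then $(\mathsf Hp)_l\le0$, a contradiction. Thus all $p_l>0$ and $\mathsf Hp=-\nabla\mathsf E$. The matrix $(p_l\mathsf H_{lj}p_j)$ has positive row sums and nonpositive off-diagonal entries. It is therefore strictly diagonally dominant with positive diagonal, and $\mathsf H\succ0$.

*The constrained integral.* Put $\lambda^*=-\nabla\mathsf V(D^*)$. For $\lambda$ near $\lambda^*$, let $D(\lambda)$ be the solution of $\nabla\mathsf V=-\lambda$ near $D^*$. Lemma B2 with $\theta=1$ gives
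$$-\tfrac2N\log\mathcal Z_L\to\Lambda(\lambda)=(\mathsf V+\mathsf E)(D(\lambda))+\lambda\cdot D(\lambda),\qquad\nabla\Lambda(\lambda^*)=D^*-\mathsf H^{-1}\nabla\mathsf E=R .$$
By Chernoff's bound, the normalized integrand of $\mathcal Z_L$ at $\lambda^*$ concentrates on the shell where $\big||x_l|^2/N_l-R_l\big|<\delta$ for all $l$. Removing the tilt, we get
$$-\frac2N\log\int_{\rm shell}dx\,w_0\cdots w_L=\Lambda(\lambda^*)-\lambda^*\cdot R+O(|\lambda^*|\delta)+o(1),$$
and $\Lambda(\lambda^*)-\lambda^*\cdot R=\mathsf S(D^*)$.

W.h.p., $\|\mathbf G_l\|=O(1)$ and $|\zeta|+|\eta_l^{\rm sh}e_l|=O(\sqrt N)$. On the shell, removing the added field then changes the logarithm of the integrand by $O(\sqrt\epsilon N)$. Unfreezing the parameters within distance $\delta$ changes it by $O(\delta N)$. The integral over $m$ contributes a polynomial factor.

Choose first $\epsilon$ and then $\delta$ small. We conclude that, for every $\epsilon'>0$, each point $(R,m)$ has arbitrarily small neighbourhoods whose contribution to $Z_t$ is w.h.p.
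$$\exp\big(-\tfrac12\max_qS\pm\epsilon'N\big). \tag{B.1}$$

*The remaining integral.* Taking $p=0$ gives
$$\max_qS\ge\sum_lN_l\Big[\iota(R_l/\Delta_l)+\frac{(m_l-\bar m_l)^2}{\Delta_l}\Big],\qquad\kappa_l\le\Delta_l\le r_{l+1}. \tag{B.2}$$
By downward induction on $l$, the sublevel sets of $\max_qS/N$ lie in fixed compact sets. The point $r=1$, $m=0$ gives $0\le\mathcal S\le CN$ for every $s$. Both optimizations in (1) thus take place on compact sets, and $\mathcal S/N$ is locally equicontinuous in $s$.

Average the target prior over the $G_l$. Given $z_{l+1}$, the vector $z_l$ is then Gaussian, with mean $\sqrt{N_l}\bar m_le_l$ and a scalar covariance between $\kappa_l$ and $r_{l+1}$. Use Gaussian and chi-square tails, the bound $w_0\le1$ and Markov's inequality. For any $C$, they show that the complement of a large compact set of $(R,m)$ contributes at most $e^{-CN}$ to $Z_t$, w.h.p.

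A finite cover by neighbourhoods as in (B.1) now gives the upper bound on $Z_t$. A single neighbourhood of a minimizer gives the lower bound. This proves Proposition B and Theorem 1. ∎

## C Transfer learning in nonlinear networks

Assume (A1)–(A3). Take $\epsilon_0$ small enough that $0\le F_\star\le N$ always. Let $\mathcal D$ be the event that the matrix $\Phi_0$ of all $P$ inputs satisfies
$$\|\Phi_0\|\le C(M),\qquad \max_{\mu,\nu}|(\Phi_0\Phi_0^T)_{\mu\nu}-\delta_{\mu\nu}|\le N^{-2/5}.$$
By (A2), Gaussian concentration and a net bound, $\mathbb P(\mathcal D)\to1$.

For real $|n|\le1$ define the prior averages
$$\tilde Z=\mathbb E'e^{-F_t},\qquad\Psi(n)=\log\mathbb E\big[e^{-F_s}\tilde Z^n\big].$$

**Proposition C.** *If $\epsilon_0$ is small, there is $n_0>0$ such that, for each $|n|\le n_0$, linearizing all neurons changes $\Psi(n)$, $\mathbb EJ_s$ and $\mathbb EJ_t$ by $o(N)$, in probability over the data.*

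We use Lindeberg's method, as [15, 17] do for frozen features. Here the neurons are linearized one at a time, from the top layer down. At each step the *cavity network* is the one in which the current neuron, say in layer $l$, is silenced. A superscript $0$ refers to this network.

Let $\langle\cdot\rangle'$ be the inner average with weight $e^{-F^0_t}$. Let $\langle\cdot\rangle$ be the outer average with weight $e^{-F_s^0}(\tilde Z^0)^n$. With $j$ inner replicas, their joint density with respect to the prior is at most $e^{(j+2)N}$. All estimates below are uniform in the step.

### C.1 A priori bounds

Work on $\mathcal D$, in any intermediate or cavity network. Given $\Phi_{i-1}$, the columns of $\sqrt{N_i}\,\Phi_i$ are independent. They are centred by oddness, and sub-Gaussian with constant $M\|\Phi_{i-1}\|+1$. So for each $\varkappa$ there is $C_\varkappa$ such that
$$\mathcal G_\varkappa=\big\{\|\Phi^\star_i\|\le C_\varkappa\ \text{for all }i,\quad\|W^\star_i\|\le C_\varkappa\sqrt N\ \text{for }i\ge2\big\}$$
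has prior probability at least $1-e^{-\varkappa N}$.

The differences between two configurations in $\mathcal G_\varkappa$ satisfy
$$\|\delta\Phi_i\|_F\le C\|\delta\Phi_{i-1}\|_F+CN^{-1/2}\big(\|\delta W_i\|_F+\|\delta\eta_i\|_F\big).$$
Thus each $\Phi_i$ is $O(N^{-1/2})$-Lipschitz on $\mathcal G_\varkappa$.

Put $\mathsf R=(T+\Phi\Phi^T)^{-1}$, $\mathbf a=\mathsf Ry$ and $\bar v=\Phi^T\mathbf a$. Then
$$|\mathbf a|^2+|\bar v|^2\le C\epsilon_0N,\qquad\nabla_\Phi F=-\mathbf a\bar v^T,\qquad\|\nabla_\Phi J\|\le\sqrt\beta .$$
On $\mathcal G_\varkappa$, therefore, $F$ is $O(\sqrt N)$-Lipschitz and $J$ is $O(1)$-Lipschitz. Apply Gaussian concentration to a Lipschitz extension of $J$, and use the uniform integrability of $J/N$ from A.2. For all $\epsilon,\varkappa>0$ and large $N$,
$$\mathbb P(|J-\mathbb EJ|>\epsilon N)\le e^{-\varkappa N}. \tag{C.1}$$

### C.2 No sample dominates

**Lemma C1.** *There is $n_0>0$ such that, for $|n|\le n_0$, both cavity vectors satisfy $|\mathbf a|_\infty\le\log N$ w.h.p. under the joint law of the data and $\langle\langle\cdot\rangle'\rangle$.*

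*Proof.* Let $\Upsilon\in[0,N]$ be the increase of $F^0$ caused by sample $\mu$. Let $\hat\phi$ be the product of row $\mu$ of $\Phi^0$ with the vector $\bar v$ computed without that sample. The Schur complement formula gives
$$\Upsilon=\tfrac12\mathsf R_{\mu\mu}(y_\mu-\hat\phi)^2,\qquad\mathbf a_\mu^2=2\mathsf R_{\mu\mu}\Upsilon,\qquad \mathsf R_{\mu\mu}\le\beta .$$

Let $\langle\cdot\rangle_\mu$ and $\langle\cdot\rangle'_\mu$ be the averages without sample $\mu$. Under them, $x_\mu$ and the noises attached to $\mu$ are independent of the weights and of this $\bar v$. Outside an event of prior probability $e^{-20N}$, we have $\|W_i\|=O(\sqrt{N_{i-1}})$ for all $i$. Then $\hat\phi$ is an odd $O(1)$-Lipschitz function of the Gaussians that generate $x_\mu$ and its noises. On the exceptional event we use $\Upsilon\le N$ and the density bound. For small $n_0$ this gives
$$\mathbb E_{\rm data}\langle\langle e^{2n_0\Upsilon}\rangle_\mu'\rangle_\mu\le C .$$

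Next we claim that
$$\langle\langle e^{n_0\Upsilon}\rangle'\rangle\le\langle\langle e^{2n_0\Upsilon}\rangle'_\mu\rangle_\mu .$$
Tilting by $e^{-\Upsilon}$ lowers the mean of any increasing function of $\Upsilon$. This proves the claim for a source sample.

For a target sample, the same fact bounds the inner average by $\langle e^{n_0\Upsilon}\rangle'_\mu$. The outer measure is tilted by $(\langle e^{-\Upsilon}\rangle'_\mu)^n$, and there are two cases.

* If $n\ge0$, the tilt is at most one. Its mean is at least $1/\langle\langle e^{n_0\Upsilon}\rangle'_\mu\rangle_\mu$, by Jensen's inequality.
* If $n<0$, the tilt lies between one and $\langle e^{n_0\Upsilon}\rangle'_\mu$.

In both cases Cauchy–Schwarz gives the claim. Hence $\mathbb P(|\mathbf a_\mu|>\log N)\le Ce^{-c\log^2N}$, and a union bound finishes the proof. ∎

### C.3 Restoring one neuron

Work on $\mathcal D$. For either task, let $\varphi\in\mathbb R^{P_\star}$ be the activity of the current neuron, and let $\mathbf c=\varphi/\sqrt{N_l}$. The layers above are already linearized, so
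$$\Phi=\Phi^0+\mathbf c\,\mathbf b^T,\qquad\mathbf b=\frac{k_LW_L}{\sqrt{N_L}}\cdots\frac{k_{l+1}W_{l+1}}{\sqrt{N_{l+1}}}\,e,$$
where $e$ is the coordinate vector of the neuron. Its incoming weights, outgoing weights and noises do not enter the cavity network. Given the cavity variables, $\mathbf b$ and $\mathbf c$ are independent.

With $\mathsf R,\mathbf a,\bar v$ those of the cavity network, put
$$\xi=\mathbf a\cdot\mathbf c,\quad\chi=\bar v\cdot\mathbf b,\quad\tau_1=\mathbf c^T\mathsf R\mathbf c,\quad\tau_2=\mathbf b^T(1+\beta\Phi^{0T}\Phi^0)^{-1}\mathbf b,\quad\tau_3=\mathbf c^T\mathsf R\Phi^0\mathbf b .$$
Apply Woodbury's formula to the rank-two change of $\begin{pmatrix}T&\Phi\\\Phi^T&-1\end{pmatrix}$. With $\mathsf d=\tau_1\tau_2+(1+\tau_3)^2$, it gives
$$F^0-F=\frac{\tau_2\xi^2+2(1+\tau_3)\xi\chi-\tau_1\chi^2}{2\mathsf d},\qquad J-J^0=\tfrac12\log\mathsf d . \tag{C.2}$$

We also have the variational formulas
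$$F=\max_{\mathbf a}\Big[\mathbf a\cdot y-\tfrac T2|\mathbf a|^2-\tfrac12|\Phi^T\mathbf a|^2\Big]=\min_v\Big[\tfrac12|v|^2+\tfrac\beta2|y-\Phi v|^2\Big].$$
Inserting the cavity optimizers gives
$$|F-F^0|\le|\xi\chi|+\tfrac12\xi^2|\mathbf b|^2+\tfrac\beta2\chi^2|\mathbf c|^2 .$$

Suppose the cavity variables obey the bounds of $\mathcal G_{20}$. Then $|\mathbf b|,|\mathbf c|\le C$ outside an event of conditional probability $e^{-20N}$. Moreover $\xi$ and $\chi$ are centred and sub-Gaussian, with variance proxy $C\epsilon_0$. These constants depend only on $L,M,\beta_\star$. On the exceptional events we use $|F-F^0|\le N$ and the density bound. For small $\epsilon_0$ we obtain
$$\big\langle\big\langle\mathbb E\,e^{8|F_\star-F_\star^0|}\big\rangle'\big\rangle\le C, \tag{C.3}$$
where $\mathbb E$ averages over the variables of the neuron. This holds whether or not the neuron is linearized.

Let $\mathsf A_\star=e^{F_\star^0-F_\star}$ and $\mathsf B=\langle\mathbb E'\mathsf A_t\rangle'$. Then
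$$e^{\Psi-\Psi^0}=\langle\mathbb E\,\mathsf A_s\mathsf B^n\rangle .$$
By (C.3) and Jensen's inequality, $\mathsf A_\star^{\pm1}$ and $\mathsf B^{\pm1}$ are bounded in $L^8$. So the right side is bounded above and away from zero.

Clip both $\mathsf A_\star$ to $[1/\Theta,\Theta]$. By Hölder's inequality and $|x^n-x'^n|\le|x-x'|(1+x^{-2}+x'^{-2})$, the error vanishes uniformly as $\Theta\to\infty$. After clipping, $\mathsf B^n$ can be approximated uniformly by a polynomial. It therefore suffices to compare the two versions of the neuron on products of one clipped $\mathsf A_s$ and $j$ clipped replicas of $\mathsf A_t$, for each fixed $j$.

### C.4 Comparing the two neurons

Stack the matrices $\Phi_{l-1}$ of the source and of the $j$ replicas. Given the cavity variables, the preactivations $h_i$ of the neuron form a centred Gaussian vector, indexed by the $O(N)$ rows of the stack. Its covariance $\mathsf C$ is the Gram matrix of the stack, multiplied blockwise by $\Omega_l$.

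Define $\mathsf C^*$ to be $1$ on the diagonal, $\rho_l^2c_{l-1}$ between two replicas of the same target sample, and $0$ elsewhere. We claim that, w.h.p. under the replicated cavity measure,
$$\|\mathsf C\|\le C,\qquad\mathsf C=\mathsf C^*+E_1+E_2,\qquad\max_{i,i'}|(E_1)_{ii'}|\le CN^{-2/5},\qquad\|E_2\|_F\le C. \tag{C.4}$$

Consider the prior first. Given the previous layer, each Gram entry is an average of independent sub-exponential variables. Their mean is a Lipschitz function of a $2\times2$ covariance, by Gaussian interpolation and (A1). By induction from $\mathcal D$, (C.4) holds with $E_2=0$ on a subset of $\mathcal G_\varkappa$ of prior probability at least $1/2$.

By isoperimetry, the $C_\varkappa\sqrt N$-neighbourhood of this subset has probability at least $1-e^{-\varkappa N}$. On its intersection with $\mathcal G_\varkappa$, the Lipschitz bound of C.1 gives (C.4). Taking $\varkappa>j+3$ and using the density bound proves the claim.

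Let $k$ and $\hat k$ be the diagonal matrices of the constants $k_l^\star$ and of $\hat k_i=\mathbb E\sigma'(h_i)$. Then $|\hat k_i-k_i|\le M|\mathsf C_{ii}-1|$. The covariance of the stacked activities $\varphi$ is
$$\hat k\,\mathsf C\,\hat k+\mathsf N\quad\text{(nonlinear)},\qquad k\,\mathsf C\,k+\mathsf N^*\quad\text{(linearized)}.$$
Here $\mathsf N$ is the covariance of the residuals $\sigma(h_i)-\hat k_ih_i$. By the definitions of $\nu_l$ and $\omega_l$, the matrix $\mathsf N^*$ is the value of $\mathsf N$ at $\mathsf C=\mathsf C^*$. The residuals have Hermite rank at least three, so
$$|\mathsf N_{ii'}|\le M^2\frac{|\mathsf C_{ii'}|^3}{\mathsf C_{ii}\mathsf C_{i'i'}}\le M^2|\mathsf C_{ii'}| .$$

We bound $\sum_{i,i'}|\mathsf N_{ii'}-\mathsf N^*_{ii'}|$ in three parts.

* Only $O(1)$ indices have $\mathsf C_{ii}<1/2$. Their rows and columns contribute $O(\sqrt N)$.
* The $O(N)$ pairs that share a sample contribute $O(N^{3/5})$, by Lipschitz continuity at $\mathsf C^*$.
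* All other pairs contribute $O\big(\sum|(E_1+E_2)_{ii'}|^3\big)=O(N^{4/5})$.

In addition, $\|\hat k-k\|_F=O(N^{1/10})$. Together with Lemma C1, these bounds show that the covariances of the $j+1$ variables $\xi$ agree up to $o(1)$ for the two neurons. So do the means of the variables $\tau_1$.

For $l=1$ we have $E_2=0$, and the same entrywise bounds show that the two covariances differ by $o(1)$ in operator norm. This is the statement used in Section 2.1.

By the Poincaré inequality, $\operatorname{Var}\tau_1=O(1/N)$. Conditioning on $\mathbf b$ gives $\mathbb E\tau_3^2=O(1/N)$. Any fixed linear combination of the $\xi$'s is a centred function of the neuron's Gaussian variables. Its gradient is $O(1)$ and its Hessian has norm $O(|\mathbf a|_\infty/\sqrt N)=o(1)$. By Chatterjee's bound, it is asymptotically Gaussian or has vanishing variance.

The variables $(\chi,\tau_2)$ are tight, independent of $\varphi$, and the same for both neurons. Hence the arguments of (C.2), over all replicas, have asymptotically the same joint law in the two cases. The clipped factors are bounded, and they are continuous near $\tau_3=0$. Their expectations therefore differ by $o(1)$.

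It follows that one step changes $\Psi(n)$ by $o(1)$, in $L^1$ over the data on $\mathcal D$. The same comparison under the prior applies to $J-J^0$, which is uniformly integrable because $|J-J^0|\le\sqrt\beta\,|\mathbf b||\mathbf c|$. Summing over the $O(N)$ steps proves Proposition C. ∎

### C.5 Proof of Theorem 2

*The linearized network.* Fix data in $\mathcal D$. We first show that, for each $\epsilon>0$, the event
$$\big|\log Z_t+\tfrac12\mathcal S(s^*)\big|>\epsilon N \tag{C.5}$$
is rare under the source posterior.

By the density bound of A.2, outside a rare event all outer Gaussian matrices have norm at most $C\sqrt N$. As in Appendix B, $W_1$ is restricted to the span of the inputs. On this set $Z_t\ge e^{-C'N}$. Restricting the inner matrices to norm $C''\sqrt N$, with $C''$ large, thus changes $\log Z_t$ by $o(1)$. By C.1, the restricted version is $O(\sqrt N)$-Lipschitz in the outer variables. Extend it to a globally Lipschitz function.

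Given $u$, the outer variables are Gaussian with covariance $\preceq1$. This holds because the conditioning is linear, and the source output is then linear in them. So deviations of order $N$ from the conditional median are rare. Outside a rare set of $u$, the norm bounds hold with conditional probability tending to one, and $s$ is close to $s^*$ by B.1. For such $u$, Proposition B and the equicontinuity of $\mathcal S/N$ locate the median. Hence (C.5) is rare.

*Removing the determinants.* In either network, (C.1) has two consequences.

* The source posterior and the measure $\tilde{\mathbb P}\propto e^{-F_s}d\mathbb P$ have the same rare events in the outer variables.
* By Markov's inequality and $\tilde Z\ge e^{-N}$, the event $|\log Z_t-\log\tilde Z+\mathbb EJ_t|>\epsilon N$ is rare under both measures.

Put $\ell=\mathbb EJ_t-\frac12\mathcal S(s^*)$. In the linearized network, $|\log\tilde Z-\ell|>\epsilon N$ is then rare under $\tilde{\mathbb P}$, and $|\log\tilde Z-\ell|\le CN$ always. For small fixed $n\neq0$ of either sign, it follows that
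$$\Psi(n)-\Psi(0)\le n\ell+|n|\epsilon N+\log2 .$$

*The nonlinear network.* By Proposition C, the same inequality holds for the nonlinear network up to $o(N)$, w.h.p. over the data. Chernoff's bound, with both signs of $n$, makes $|\log\tilde Z-\ell|>2\epsilon N$ rare under its measure $\tilde{\mathbb P}$. By the two consequences above, (C.5) with $4\epsilon$ in place of $\epsilon$ is rare under its source posterior. Uniform integrability (A.2) completes the proof. ∎

## D Small load

### D.1 Proof of Corollary 3

By B.1, $s$ concentrates at $s^*$. Strong convexity gives $s^*=1+O(\alpha)$, since the gradient of $S_s$ at $s=1$ is $O(P)$. On compact sets, $\mathcal H$ and its derivatives are $O(P)$.

At $r=1$ and $m=0$, put $x=D_l/\Delta_l$. Then $D_l\le x$ and
$$I_l=\iota(x)-\frac{(1-x)^2}{D_l}\le\iota(x)-\frac{(1-x)^2}{x}=-\iota(1/x).$$
So at this point $\sum_lN_lI_l\le0$, with equality only at $p=0$. In particular $\mathcal S=O(P)$.

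The right side of (B.2) vanishes only at $r=1$, $m=0$. By compactness, the minimizers in (1) approach this point as $\alpha\to0$. For $(r,m)$ near it and $\alpha$ small, the maximizers in $p$ are near $0$.

Near $(r,m,p)=(1,0,0)$ and at $s=1$, we have, up to cubic terms,
$$I_l=\tfrac12(r_l-r_{l+1})^2+(m_l-\rho_{l+1}m_{l+1})^2-\tfrac12(p_l-\rho_{l+1}^2p_{l+1})^2 .$$
On a small fixed box, $S/N$ is therefore strongly convex in $(r,m)$ and strongly concave in $p\ge0$. Its gradient at $(1,0,0)$ is $O(\alpha)$, so its saddle point lies within $O(\alpha)$ of that point. At a cost $O(\alpha^3N)$, we may replace $I_l$ by the quadratic form above and $\mathcal H$ by its affine part at $s=1$.

The constant term of $\mathcal H$ and its terms in $r$ do not depend on the $\rho_l$. The remaining terms are
$$-2\mathcal A\sum_l\sqrt{\Pi_l}\,(m_l-\rho_{l+1}m_{l+1})+\sum_l\mathcal B_l\,(p_l-\rho_{l+1}^2p_{l+1}).$$
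Optimizing over the differences in parentheses gives $\sum_l(\frac12\mathcal B_l^2-\Pi_l\mathcal A^2)/N_l$. The maximizer satisfies $p\ge0$ because $\mathcal B_l\ge0$. Multiplying by $-1/2N$ gives (2). ∎

### D.2 Proof of Proposition 4

Take $P_s=P_t\le N$ and mutually orthogonal inputs of squared norm $N_0$. Then $K_s=K_t=1$ and $K_{st}=0$. Take $y_t=0$ and $|y_s|^2=P_s(1+T_s)$.

The two theories have the same source action, as a function of the ratios $s_l/s_{l+1}$. At a stationary point these ratios share a common value $x$, and $x-1$ is a negative multiple of $x^L-1$. Hence $s=1$.

*The true value.* Put
$$S_{\rm ann}=\min_{x\in(0,\infty)^L}\Big[N\sum_l\iota(x_l)+P_t\log\Big(1+\beta_t\prod_lx_l\Big)\Big].$$
Take $m=0$, and let the ratios $r_l/r_{l+1}$ be a minimizer. Then $r=1+O(\alpha)$. Here $\hat y=0$, so the decomposition in B.4 gives $\nabla_pS=0$ at $p=0$. By the localization and concavity in D.1, $p=0$ is the maximizer. Thus $\mathcal S\le S_{\rm ann}$, and Theorem 1 gives
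$$f\ge-\frac{S_{\rm ann}}{2N}-o(1).$$

*The conjectured value.* Let $\varsigma=\rho^2\prod_{l<L}q_l$ and $\Sigma=T_t+\prod_lr_l-\varsigma q_L$. Then
$$S^{\rm conj}=N\sum_lI_l^{\rm c}+P_t\Big(\log\beta_t\Sigma+\frac{\varsigma q_L}\Sigma\Big),$$
$$I_l^{\rm c}=\frac{r_l-2\rho_{l+1}m_l+\rho_{l+1}^2}{1-\rho_{l+1}^2}-1-\log\frac{D_l}{1-\rho_{l+1}^2}-\frac{p_l}{D_l}.$$
Stationarity in $m_L$ gives $m_L=0$. Stationarity in $q_L$ then gives
$$q_L\Big(\frac{P_t\varsigma^2}{\Sigma^2}-\frac N{D_L^2}\Big)=0 .$$
Since $\Sigma>\varsigma D_L$ and $P_t\le N$, we get $q_L=0$. Stationarity in each remaining $q_l$ now gives $p_l=0$.

For $l<L$, the term $I_l^{\rm c}$ is then twice the relative entropy between the centred Gaussians with covariances
$$\begin{pmatrix}1&m_l\\m_l&r_l\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix}.$$
By the chain rule it is at least $\iota(r_l)$. Equality requires $m_l=\rho r_l$ and $m_l^2/r_l=\rho^2$, which forces $r_l=1$.

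Hence $S^{\rm conj}$ is at least the minimum of the coercive function
$$N\iota(r_L)+N\sum_{l<L}I^{\rm c}_l\big|_{p_l=0}+P_t\log\Big(1+\beta_t\prod_lr_l\Big).$$
This minimum is at least $S_{\rm ann}$. Equality would produce a minimizer in the definition of $S_{\rm ann}$ with $x_1=1$. That is impossible, because the derivative in $x_1$ is positive there.

After division by $N$, both minima depend on $N$ only through $P_t/N\to\alpha/2$, and they do so continuously. The gap is therefore bounded below by a positive multiple of $N$. ∎
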